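# Asymptotically optimal networks and sample allocations for collective estimation with strategic information sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A group estimates well when its members pool their observations, but the networks that pool most widely also reward free riding. Wang et al. modeled this tension as an evolutionary game and asked which network, and which allocation of samples, minimize the estimation error. We solve the joint problem asymptotically, for rare exploration, any fixed positive selection strength, and sharing costs proportional to sample size. Let $N$ individuals hold $S$ samples, at least one each. Let $r$ be the cost-to-benefit ratio of sharing, and put $\kappa=\min\{1,r\}$. If $N\to\infty$ and $S/N\to\sigma>1+\kappa$, the least possible error is that of perfect pooling multiplied by a factor converging to

$$\frac{\sigma}{\kappa}\ln\frac{\sigma}{\sigma-\kappa}.$$

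Every design attaining this limit is an almost complete network in which a vanishing minority holds a positive fraction of the samples. When everyone holds the same fixed number of samples, the optimal factor stays bounded exactly when $r<1$, and we determine it within a factor of four.

## 1 Introduction

Collective intelligence depends on how information moves through a group [2]. In an estimation task, each individual has a few observations and improves its estimate by receiving those of its neighbors. If everybody shares, the complete network is optimal.

However, sharing is costly, and individuals who imitate successful neighbors may learn to withhold. Under weak selection, cooperation on a large regular network requires a benefit-to-cost ratio above the degree [3], and corresponding criteria are known for arbitrary networks [4,5]. Hubs [6] and thinly connected communities [7] can help cooperators. Beyond weak selection, Svoboda and Chatterjee constructed amplifiers of cooperation [8], and networks that favor it for every benefit-to-cost ratio above one at every selection strength [9]. Weighted networks with a similar property under Birth–death updating and weak selection appear in [10]. These studies ask whether cooperation is favored. They leave open how much information a network can deliver while favoring it.

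Wang et al. [1] combined the two questions in one objective, the long-run average estimation error. To first order in the selection strength, they evaluated it on a given network and found the best degree for regular networks. They also compared three ways of allocating samples. They left open the optimum over all networks, the optimal allocation, and the analysis beyond weak selection. In particular, it was unknown whether a strategic group can approach the accuracy of perfect pooling.

Here we optimize over all connected networks and all allocations, in large populations at fixed selection strength. We first prove that sharing can prevail only if a definite amount of information is kept from the individuals. For budgets above $1+\kappa$ samples per head, we then construct designs that meet this bound. This gives the exact asymptotic optimum and constrains the structure of every design attaining it.

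## 2 Results

### 2.1 Model of collective estimation

We use the model of [1]. A *design* is a connected simple graph on a set $V$ of $N$ individuals, together with integer sample sizes $s_i\ge1$ summing to $S$. Write $\partial i$ for the neighborhood of $i$, $d_i$ for its degree, and $s(A)=\sum_{i\in A}s_i$. When $X\subseteq V$ is the set of sharers, individual $i$ sees

$$S_i(X)=s_i+s(X\cap\partial i)$$

samples. We abbreviate $S_i=S_i(V)$.

Samples are independent draws from a color distribution $\mathbf p$ with $\gamma=1-\sum_\alpha p_\alpha^2>0$. The mean squared error of $i$ is $E_i=\gamma/S_i(X)$. Individual $i$ receives the reward $R/E_i$ and, if it shares, pays $cs_i$ per neighbor. The cost-to-benefit ratio and its truncation are

$$r=c\gamma/R,\qquad \kappa=\min\{1,r\}.$$

At each step, a uniformly chosen individual copies a neighbor, selected with probability proportional to $\exp(\theta\cdot\text{payoff})$.

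Throughout, $\theta,R,c>0$ and $\mathbf p$ are fixed, $N\to\infty$, and $S=O(N)$. Implied constants may depend on these parameters and on the bound for $S/N$.

### 2.2 The price of strategic sharing

Let $\rho_S$ and $\rho_W$ be the fixation probabilities of one uniformly placed sharer and one uniformly placed non-sharer. In the limit of rare exploration, taken before $N\to\infty$, the population is in the all-sharing state for a fraction $t_S=\rho_S/(\rho_S+\rho_W)$ of the time. It is in the all-withholding state for the remaining fraction $t_W$ [1,11]. The objective of [1] is

$$\mathbb E[E_{\mathbf G}]=\frac{\gamma}{N}\sum_i\left(\frac{t_S}{S_i}+\frac{t_W}{s_i}\right).$$

Perfect pooling would give the error $\gamma/S$. We call $P=(S/\gamma)\,\mathbb E[E_{\mathbf G}]$ the *price* of the design. Since $S_i\ge s_i$ and $\sum_i1/s_i\ge N^2/S$,

$$P\ge\frac SN\sum_i\frac1{S_i},\qquad P\ge Nt_W. \tag{1}$$

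A bounded price therefore requires much more than $\rho_S>\rho_W$. Most individuals must see a positive fraction of all samples, and $t_W$ must be $O(1/N)$.

### 2.3 A limit on information access in every network

**Theorem 1.** *Let $k=\lceil N^{6/7}\rceil$. For large $N$, the individuals of any design with $t_S\ge e^{-N}$ can be ordered as $v_1,\dots,v_N$ so that*

$$S_{v_j}\le S-\kappa(N-f_j)+4k\qquad(1\le j\le N), \tag{2}$$

*where $f_j<j$ is the number of neighbors of $v_j$ among $v_1,\dots,v_{j-1}$.*

Thus individual $v_j$ must miss at least about $\kappa(N-j)$ samples. The reason is that a non-sharer who sees too much out-earns every sharer in the population. Two such individuals who are adjacent keep each other from sharing, and many such pairs form a prohibitive barrier (Supplementary Section 1).

### 2.4 Identifying the optimal network and allocation

Let $P_{\min}$ be the least price among all designs with given $N$ and $S$.

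**Theorem 2.** *If $S/N\to\sigma>1+\kappa$, then*

$$P_{\min}\longrightarrow P^*:=\frac{\sigma}{\kappa}\ln\frac{\sigma}{\sigma-\kappa}.$$

*If instead $1<\sigma\le1+\kappa$, then $P^*-o(1)\le P_{\min}\le\sigma/(\sigma-1)+o(1)$.*

The limit does not depend on $\theta$, and the formula applies to every reward and cost when $\sigma>2$. With four samples per head, it is about $1.02$ for $r=1/6$. It never exceeds $4\ln(4/3)\approx1.15$, however large the fixed cost is.

In our optimal design, almost everybody holds one sample and belongs to one large clique. The remaining samples go to a few observers. Successive blocks of the clique are connected to fewer and fewer observers, so that (2) is asymptotically tight. This lets a few hubs convert the blocks in turn. A small reserve community restores sharing whenever it is lost (Supplementary Section 2). Several of these features are necessary.

**Corollary.** *Let $S/N\to\sigma>1+\kappa$, and consider any sequence of designs with $P\to P^*$. Then:*

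1. *The network has $(1-o(1))N^2/2$ edges.*
2. *The empirical distribution of $S_i/N$ converges to the uniform distribution on $[\sigma-\kappa,\sigma]$.*
3. *Some set of $o(N)$ individuals holds at least $\kappa N-o(N)$ samples.*
4. *For large $N$, the allocation is not uniform, proportional to degree, or inversely proportional to degree, even allowing for rounding.*

### 2.5 Collective performance under uniform allocation

**Theorem 3.** *Fix an integer $s\ge1$ and require $s_i=s$ for all $i$. Let $P_{\rm unif}$ be the least price over all connected networks. If $r\ge1$, then $P_{\rm unif}\ge N/2$. If $r<1$, then*

$$\frac{2-r}{2(1-r)}-o(1)\le P_{\rm unif}\le\frac2{1-r}+o(1).$$

*In both cases, every regular network has $P\ge N^{1/7}/2$ for large $N$.*

That suitable networks favor cooperation for every $r<1$ is known [9]. Theorem 3 shows that they can also attain the error rate $1/N$ of perfect pooling, which regular networks cannot (Supplementary Section 3).

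## 3 Discussion

The trade-off identified in [1] survives optimization over all designs, since $P^*>1$. Yet whenever $\sigma>1$, it costs only a constant factor. Allocation is decisive when $r\ge1$. Equal sample sizes then leave an error of constant order on every network, while unequal sizes give an error of order $1/N$.

Unequal endowments are known to help cooperation in some repeated games [12,13], and a small informed core arises in equilibrium models of information acquisition [14]. Here imitation dynamics determines the entire optimal distribution of information access. Our results do not conflict with the advantage of inverse-degree allocation found in [1], which concerns prescribed sparse networks under weak selection.

The results are asymptotic and concern long-run averages. They do not show that sharing emerges quickly, or that our designs perform well in small groups. The exact constant remains open for uniform allocation and for $1<\sigma\le1+\kappa$.

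## 4 Methods

### 4.1 Analysis of payoffs

We let each individual update at rate one in continuous time, which preserves fixation probabilities. In units of $R/\gamma$, the payoffs are

$$u_i=S_i(X)-rs_id_i\mathbf 1_{i\in X},$$

and fitness is $e^{\beta u_i}$ with $\beta=\theta R/\gamma$. Non-sharers have positive payoffs. A *flip* is a change of one individual's strategy. If a neighbor of $v$ with one strategy out-earns all neighbors with the other strategy by at least $\eta$, then $v$ adopts the other strategy at rate at most $Ne^{-\beta\eta}$.

**Lemma 1.** *Every sharer $i$ satisfies*

$$u_i\le\kappa+\sum_{l\in X\cap(\partial i\cup\{i\})}(s_l-\kappa). \tag{3}$$

*If $v$ is a non-sharer with $\omega$ non-sharing neighbors, then every sharer $i$ satisfies*

$$u_v-u_i\ge\kappa(N-1-\omega)-(S-S_v). \tag{4}$$

*Proof.* Inequality (3) follows from $rs_id_i\ge\kappa|X\cap\partial i|$. Its summands are nonnegative, so the sum can be extended to all of $X$. The sharing neighbors of $v$ contribute $u_v-s_v-\kappa(d_v-\omega)$. The non-neighbors of $v$ contribute at most $S-S_v-\kappa(N-1-d_v)$. Since $\kappa\le s_v$, (4) follows. ∎

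### 4.2 Analysis of transition probabilities

We estimate probabilities along explicit paths, as in the theory of stochastic stability [15,16]. A target is reachable with *resistance* $C$ if, with probability at least $e^{-C}$, it is hit before an independent rate-one exponential clock rings. By the strong Markov property and memorylessness, resistances of consecutive legs add.

Suppose $v$ has a neighbor with the opposite strategy. The *gap* for flipping $v$ is the largest payoff in $\partial v$ minus the largest payoff of such a neighbor.

**Lemma 2.**

*(a) A flip with gap $\eta$ can be made with resistance $\beta\eta+2\ln(N+1)$.*

*(b) Let $A\subseteq V$ and let $Q$ be an integer. Suppose that, after any proper subset of $A$ has flipped, each remaining member flips at rate at least $1/2$, and all other flips have total rate at most $Q$. Then exactly $A$ can be flipped with resistance $(2Q+2)\ln(N+1)$. We call this a sweep.*

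*(c) If a set of states can be left with resistance $C$ from each of its elements, its expected exit time is at most $e^C$.*

*Proof.* (a) The flip has rate at least $e^{-\beta\eta}/N$. All flips and the clock together have rate at most $N+1$.

(b) The probability is at least $\prod_{j=1}^{|A|}j/(j+2Q+2)\ge(N+1)^{-2Q-2}$.

(c) The largest expected exit time $T$ is finite. Restarting when the clock rings gives $T\le1+(1-e^{-C})T$. ∎

**Lemma 3.** *Let $V=V_1\sqcup V_2$. Suppose that:*

- *whenever $V_j\subseteq X$, the total flip rate in $V_j$ is at most $e^{-H}$;*
- *the state $V$ is reachable with resistance $C_1$ from every state containing $V_1$ or $V_2$;*
- *the state $V$ is reachable with resistance $C_0$ from some state with one sharer.*

*Then $t_W\le Ne^{C_0+C_1-H}$.*

*Proof.* Consider the states other than $V$ that contain $V_1$ or $V_2$. They include every state with one non-sharer. By Lemma 2(c), their expected exit time is at most $e^{C_1}$. Exits to states other than $V$ occur at rate at most $e^{-H}$, so $\rho_W\le e^{C_1-H}$. Finally, $\rho_S\ge e^{-C_0}/N$ and $t_W\le\rho_W/\rho_S$. ∎

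# Supplementary Information

Section 1 proves Theorem 1. Section 2 proves Theorem 2 and its corollary. Section 3 proves Theorem 3. Throughout, $N$ is sufficiently large.

## 1 The limit on information access

### 1.1 Loss of sharing in an arbitrary design

**Lemma 4.** *In every design, the state $\varnothing$ is reachable from every $X\ne V$ with resistance $O(N^{5/3})$.*

*Proof.* We only flip sharers. There are therefore at most $N$ flips, and the payoff of a remaining sharer never increases. By Lemma 2(a), it suffices to bound the sum of the gaps.

We proceed in phases. Let $w$ be a sharer with the largest payoff $U$. If $U\le N^{2/3}$, use connectedness to flip all remaining sharers one by one. The total gap is at most $N^{5/3}$.

Otherwise, flip the sharers along a shortest path from $V\setminus X$ to $w$, and then the sharing neighbors of $w$, stopping as specified below. These individuals hold at least $U$ samples. The gap at any vertex is at most the number of samples within distance two of it. Each individual lies within distance two of at most five vertices of a shortest path. So the path contributes a total gap of at most $5S$.

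If $d_w\le N^{1/3}$, perform all these flips. The phase has total gap at most $(5+N^{1/3})S$ and removes at least $N^{2/3}$ samples from $X$. There are at most $S/N^{2/3}$ such phases.

If $d_w>N^{1/3}$, stop as soon as the flipped individuals hold at least $\kappa N^{1/3}$ samples. Between the flip of $w$ and this moment, $w$ earns at least $U+rd_w-\kappa N^{1/3}\ge U$. Its neighbors therefore flip with gap zero. The phase has total gap at most $5S$, and there are at most $S/(\kappa N^{1/3})$ such phases.

Each kind of phase contributes $O(N^{5/3})$ in total. ∎

**Lemma 5.** *Let $\nu$ be an integer-valued function of the state that changes by at most one per flip, and let $h\ge1$ be an integer. Suppose that $\nu(V)\le0$ and that $\nu\ge h$ at all states with one sharer. Suppose also that, from every state with $1\le\nu\le h$, the next change of $\nu$ is a decrease with probability at most $\delta\le1/4$. Then*

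$$t_S\le(2\delta)^{h-1}e^{O(N^{5/3})}.$$

*Proof.* Observed at the changes of $\nu$, the quantity $(2\delta)^\nu$ is a supermartingale while $0<\nu<h$, because $\delta/(2\delta)+2\delta\le1$. From level $h-1$, the probability of reaching $0$ before $h$ is thus at most $(2\delta)^{h-1}$.

By Lemmas 4 and 2(c), the expected absorption time is at most $e^{O(N^{5/3})}$. The total flip rate is at most $N$, so the same bound holds for the expected number of jumps from level $h$ to level $h-1$. Hence $\rho_S\le(2\delta)^{h-1}e^{O(N^{5/3})}$. Lemma 4 also gives $\rho_W\ge e^{-O(N^{5/3})}$, and $t_S\le\rho_S/\rho_W$. ∎

### 1.2 Proof of Theorem 1

Suppose that a nonempty set $B\subseteq V$ satisfies

$$S-S_v\le\kappa\bigl(N-1-|\partial v\setminus B|-3k\bigr)\quad\text{for all }v\in B. \tag{5}$$

We show that $t_S<e^{-N}$.

Since $S-S_v\ge\kappa(N-1-d_v)$, every $v\in B$ has at least $3k$ neighbors in $B$. Call $v\in B\setminus X$ *dominant* if it has at most $2k$ neighbors in $B\setminus X$. By (4) and (5), a dominant individual out-earns every sharer by at least $\kappa k$. Each of its neighbors therefore adopts sharing at rate at most $\varepsilon=Ne^{-\beta\kappa k}$. In particular, it has a sharing neighbor in $B$ that flips at rate at least $1/2$.

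Let $\nu(X)$ be the size of a maximum matching in the graph induced on $B\setminus X$. It changes by at most one per flip, and $\nu(V)=0$. The degree bound gives $\nu(\varnothing)\ge3k/2$, so $\nu\ge k$ at states with one sharer.

If a maximum matching misses $v\in B\setminus X$, then it covers all neighbors of $v$ in $B\setminus X$. Such a $v$ is therefore dominant when $\nu\le k$.

*Decreases are rare.* Fix $1\le l\le k$. Call a state with $\nu=l$ *critical* if flipping some individual $w$ would decrease $\nu$. Take a maximum matching. It must contain an edge $vw$. Deleting this edge gives a maximum matching of the new state that misses $v$. So before the flip, $v$ has at most $2(l-1)+1$ neighbors in $B\setminus X$, and it is dominant. Hence $w$ flips at rate at most $\varepsilon$, and $\nu$ decreases at total rate at most $N\varepsilon$.

*Increases are available.* A critical state has a dominant individual. Hence some sharer $v'\in B$ flips at rate at least $1/2$. If this flip does not increase $\nu$, the old matching is still maximum and misses $v'$. Then $v'$ is dominant, and one of its sharing neighbors $v''\in B$ flips at rate at least $1/2$. After that flip, the edge $v'v''$ enlarges the matching. The process follows this route of one or two flips with probability at least $(2N)^{-2}$.

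Let $\pi$ be the largest probability, over states with $\nu=l$, that the next change of $\nu$ is a decrease. If $\pi>0$, it is attained at a critical state, since every decrease starts from one. At each of the at most two steps of the route, the next flip decreases $\nu$ with probability at most $2N\varepsilon$. Any other departure from the route leaves $\nu\ge l$. Therefore

$$\pi\le4N\varepsilon+\bigl(1-(2N)^{-2}\bigr)\pi,$$

so $\pi\le16N^3\varepsilon$. Lemma 5 with $h=k$ now gives

$$t_S\le\exp\bigl(-(1-o(1))\beta\kappa k^2+O(N^{5/3})\bigr)<e^{-N},$$

because $k^2\ge N^{12/7}$ and $12/7>5/3$.

Consequently, if $t_S\ge e^{-N}$, every nonempty set $B$ has a member violating (5). We peel off such members one at a time, as in the link between cohesive sets and contagion orderings [17]. Choosing $v_j$ to violate (5) for $B=V\setminus\{v_1,\dots,v_{j-1}\}$ gives (2). ∎

## 2 The optimal network and allocation

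### 2.1 Lower bound

Let $\sigma>1$. If $t_S<1/2$, then $P>N/2$ by (1). Otherwise Theorem 1 applies. With $T_j=S-\kappa(N-j)+4k$, we have $S_{v_j}\le T_j$, and so

$$P\ge\frac SN\sum_j\frac1{S_{v_j}}\ge\frac SN\sum_j\frac1{T_j}\longrightarrow\int_0^1\frac{\sigma\,dx}{\sigma-\kappa x}=P^*. \tag{6}$$

### 2.2 Construction

Let $\sigma>1+\kappa$, and set

$$a=\lfloor N^{2/3}\rfloor,\qquad L=\lfloor N^{1/8}\rfloor,\qquad K'=\lfloor N^{1/4}\rfloor.$$

Let $K$ be the largest integer with $(a-1)(K+K'+1)\le S-N$. The population consists of:

- $K$ *observers* and $K'$ *reserve members*, with $a$ samples each;
- *leaders* $h_1,\dots,h_L,z,g$, with one sample each;
- individuals $y$ and $g'$, with one sample each;
- a *crowd* of $n=N-m$ individuals with one sample each, where $m=K+K'+L+5=O(N^{1/3})$;
- an individual $y'$ holding all remaining samples, so that $a\le s_{y'}<2a$.

The observers hold $M=Ka=S-N-O(N^{11/12})$ samples.

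Let $b=\lfloor2n/(L(L+1))\rfloor=\Theta(N^{3/4})$. Split the crowd into blocks $B_1,\dots,B_L$, with $|B_i|=ib$ for $i<L$ and the rest in $B_L$. Then $|B_{i+1}|\ge|B_i|+b$ and $|B_i|=O(N^{7/8})$. Put $n_i=|B_1|+\dots+|B_i|$, with $n_0=0$, and define

$$(A_i,F_i)=\begin{cases}(B_1\cup\dots\cup B_i,\ \ rn_i),&r<1,\\(B_i,\ \ n_{i-1}+r|B_i|),&r\ge1,\end{cases}\qquad D_i=a\left\lceil\frac{F_i+rb/2}{a}\right\rceil.$$

The $D_i$ are nondecreasing, and $D_i=\kappa n_i+O(N^{7/8})$. Since $\sigma>1+\kappa$, the difference $M-D_L$ is positive and of order $N$.

The edges are as follows.

- The crowd is a clique. Each member of $B_i$ is adjacent to all observers except the first $D_i/a$.
- The leaders form a clique and are adjacent to all observers.
- Leader $h_i$ is adjacent to $A_i$, and $z$ is adjacent to the whole crowd.
- There is a path $g,y,y',g'$, and each reserve member is adjacent only to $g'$.

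Let $Z$ consist of the crowd, observers and leaders, so that $Z=\partial z\cup\{z\}$. Put $V_1=Z\cup\{y\}$ and $V_2=V\setminus V_1$.

Two payoff bounds hold in every state. The payoffs of $y$, $y'$ and the reserve members are $O(a)$ in absolute value. A sharing observer, whose degree $d$ is at least $L$, earns at most $a+d-rad<0$.

### 2.3 Protection and recovery

We verify the hypotheses of Lemma 3 with $H=\Omega(N^{11/12})$ and $C_0,C_1=O(N^{7/8})$.

**Protection.** If $V_1\subseteq X$, the only member of $V_1$ that can flip is $y$. Its neighbor $g$ earns at least $M-rm$, while $y'$ earns $O(a)$. If $V_2\subseteq X$, only $y'$ can flip in $V_2$. Its neighbor $g'$ earns at least $K'a-rm$, while $y$ earns $O(a)$. This gives the required $H$.

**Recovery of $V_2$ when $V_1\subseteq X$.** If neither $g'$ nor any of its neighbors shares, then $g'$ earns one, and we flip $y'$ with gap $O(a)$. Now $g'$ either shares or has a sharing neighbor, and in the latter case it can be made a sharer with gap $O(a)$. All other members of $V_2$ then have only sharing neighbors and can be made sharers with gap zero. The resistance is $O(a)$.

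**Recovery of $V_1$ when $V_2\subseteq X$.** We clear $Z$ if necessary and then rebuild sharing. Apart from sweeps, we use $O(m)$ flips, so the logarithmic terms in Lemma 2(a) are negligible.

*Step 1: reach a state in which $z$ withholds or $Z\subseteq X$.* Suppose that $z$ shares. It earns at least $s(X\cap Z)-rN$. A sharing crowd member earns at most

$$s(X\cap Z)-r(n-1)\le u_z+r(m+1).$$

Let $U$ be the largest payoff of a sharing leader. If some non-sharer in $Z$ earns at least $U$, flip $z$ with gap $O(m)$.

Otherwise, flip a non-sharing leader or observer, if there is one. It is adjacent to the best sharing leader, who out-earns all non-sharers in $Z$. The gap is zero, except that it is $O(a)$ for $g$ because of its neighbor $y$. Repeat these two alternatives until $z$ has flipped or all leaders and observers share.

In the latter case, suppose that some crowd member withholds. Let $B_i$ be the first block containing one, and let $j\ge n_{i-1}$ be the number of crowd sharers. That individual earns at least

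$$M-D_i+j\ge M+(1-\kappa)j-O(N^{7/8}).$$

By (3), every sharer in $Z$ earns at most $M+(1-\kappa)j+O(m)$. So we can flip $z$ with gap $O(N^{7/8})$.

If instead $Z\subseteq X$, both neighbors of $y$ share. We flip $y$ if necessary, and recovery is complete.

*Step 2: clear $Z$.* As a non-sharer, $z$ earns $1+s(X\cap Z)$, which is at least the payoff of any sharer in $Z$. Flip all sharing leaders and observers. The gaps are zero, except $O(a)$ for $g$.

Now $z$ out-earns every sharing neighbor of a crowd member by at least $r(n-1)$, and this persists as crowd members flip. We sweep the crowd sharers to withholding, with $Q=m+1$.

*Step 3: convert the leaders and observers.* Flip $y$ if necessary, then $g$, and then the other leaders. They can copy $y'$, $y$ and $g$, respectively, whose payoffs are at least $-O(a)$. No observer or crowd member shares, so all competing payoffs are at most $O(a)$. The total gap is $O(La)=O(N^{19/24})$.

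Next flip the observers. Their non-sharing neighbors are crowd members, who earn at most $u_g+O(m)$. The total gap is $O(m^2)$.

*Step 4: convert the blocks in order.* Suppose that the sharers in the crowd are $B_1\cup\dots\cup B_{i-1}$ together with a proper subset of $B_i$. Let $j$ be their number, and put $U=M+j-F_i$. Up to errors of size $O(a)=o(b)$, the payoffs satisfy:

| Individual | Payoff |
|---|---|
| $h_i$ | $U$ |
| non-sharer in $B_i$ | $U-rb/2$ |
| non-sharer in a later block | at most $U-rb/2$ |
| $h_l$ with $l>i$ | at most $U-rb$ |
| $z$ or a crowd sharer, if $i<L$ | at most $U-rb$ |
| $h_l$ with $l<i$, if $r\ge1$ | at least $U$ |

Indeed, $h_l$ earns $M+|X\cap A_l|-r|A_l|+O(m)$. This gives the first row. It gives the fourth because $|A_l|\ge|A_i|+b$ and $|X\cap A_l|\le|X\cap A_i|$. It gives the last because $(1-r)|B_l|\ge(1-r)|B_i|$.

A non-sharer in $B_l$ earns $M+j-D_l+O(m)$, which gives the second and third rows. The individuals in the fifth row earn at most $M+j-rn+O(m)$, and $F_i\le rn_i\le r(n-b)$.

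Every member of $B_1\cup\dots\cup B_i$ therefore has a sharing leader as a neighbor who beats all its non-sharing neighbors by $\Omega(b)$. Every member of a later block is adjacent to a non-sharer in $B_i$, and to no $h_l$ with $l\le i$. That non-sharer beats all its sharing neighbors by $\Omega(b)$. Hence $B_i$ can be swept with $Q=m+1$.

The $L$ sweeps have resistance $O(Lm\ln N)$. Altogether, $C_1=O(N^{7/8})$.

**Starting from one sharer.** From $X=\{g'\}$, flip the reserve members and then $y'$, all with gap zero. Then $V_2\subseteq X$, so $C_0=O(N^{7/8})$.

### 2.4 Completion of the proof of Theorem 2

Since $11/12>7/8$, Lemma 3 gives $t_W\le e^{-\Omega(N^{11/12})}$. Every individual outside the crowd has $S_i\ge a$, so these individuals contribute at most $m/a=o(1)$ to $\sum_i1/S_i$. A member $v$ of $B_i$ has

$$S_v=M-D_i+n+O(L)=S-\kappa n_i+o(N).$$

The blocks have size $o(N)$, so $P$ converges to the integral in (6). This proves the first assertion.

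For any $\sigma>1$, use a simpler design. Keep the observers, $g$, $y$ and $V_2$, with the edges among them. Put everyone else in the crowd, and join each crowd member to all observers and to nobody else. Protection, recovery of $V_2$, and the passage from $\{g'\}$ to $V_2$ are unchanged.

To recover $V_1$, note that the payoffs of $g$ and the crowd members differ by $O(m)$. So we can give all observers the strategy of $g$ with total gap $O(m^2)$, and then sweep the crowd to that strategy. If $g$ shares, we finish by flipping $y$ if necessary. If $g$ withholds, we now make $y$ and $g$ share, with gaps $O(a)$, and repeat.

Lemma 3 applies as before. Each crowd member sees more than $M$ samples, so $P\le\sigma/(\sigma-1)+o(1)$. ∎

### 2.5 Proof of the corollary

By (1), $t_S\to1$, so Theorem 1 applies. By (6), $\sum_j(1/S_{v_j}-1/T_j)\to0$. Each term is at least $(T_j-S_{v_j})/(S+4k)^2$. Together with (2), this gives

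$$\kappa\sum_j(j-f_j)\le\sum_j(T_j-S_{v_j})=o(N^2).$$

Since $\sum_jf_j$ is the number of edges, statements 1 and 2 follow.

All but $o(N)$ indices $j$ have $T_j-S_{v_j}=o(N)$ and $d_{v_j}=N-o(N)$. Choose such an index with $j=o(N)$. The $o(N)$ non-neighbors of $v_j$ hold $S-S_{v_j}=\kappa N+o(N)$ samples. This proves statement 3.

On a network satisfying statement 1, each of the three allocation rules gives $s_id_i=O(N)$ for all $i$. For the inverse rule, this uses $\sum_l1/d_l\ge1$. There are $o(N)$ individuals of degree below $N/2$, so their samples contribute $o(N^2)$ to $\sum_vS_v$. The other individuals have $s_i=O(1)$ and miss $o(N^2)$ edges in total. If they hold $S^\circ$ samples together, then $\sum_v|S_v-S^\circ|=o(N^2)$. This contradicts statement 2 along any subsequence, proving statement 4. ∎

## 3 Uniform allocation

Dividing payoffs by $s$ and replacing $\beta$ by $\beta s$ preserves the dynamics and the price. We may therefore take $s=1$. After subtracting a common constant, the payoffs are

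$$u_i=|X\cap\partial i|-rd_i\mathbf 1_{i\in X}.$$

### 3.1 Lower bounds

If $r\ge1$, no sharer out-earns a non-sharer. (Related obstructions appear in [5,10].) Each $v$ then adopts sharing at an update with probability at most $|X\cap\partial v|/d_v$. Hence $\sum_{v\in X}d_v$ is a supermartingale. Optional stopping, averaged over the initial mutant, gives $\rho_S\le1/N\le\rho_W$. By (1), $P\ge N/2$.

From now on let $r<1$. If $t_S<1/2$, then $P>N/2$. Otherwise, averaging (2) shows that the mean degree $\bar d$ satisfies

$$\bar d+1\le(1-r)N+r\bar d/2+4k.$$

Since $P\ge N/(\bar d+1)$, the stated lower bound follows.

A regular network of degree less than $k$ has $P\ge N/k$. Suppose the degree is at least $k$, and put $h=\lfloor rk/2\rfloor$. When $1\le|X|\le h$, each sharer earns at most $-rk/2$ and everybody has a non-sharing neighbor. The next flip therefore increases $|X|$ with probability at most $2N^2e^{-\beta rk/2}$. Lemma 5 with $\nu=h+1-|X|$ gives $t_S\to0$, so $P\ge N/2$. In either case, $P\ge N^{1/7}/2$.

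### 3.2 Construction

Fix $0<q<1-r$, and allow implied constants to depend on $q$. Set

$$\lambda=\frac{1-q}{r}>1,\qquad L=\left\lfloor\tfrac23\log_\lambda N\right\rfloor,\qquad\Delta=\lfloor N^{1/4}\rfloor.$$

Split the population into halves $V_1,V_2$, whose sizes differ by at most one. Each half consists of a *gate*, *hubs* $h_1,\dots,h_L$, and *followers* $1,\dots,n$, where $n=N/2+O(L)$.

Within a half, join distinct followers $v,w$ when $\lfloor(v+w)q\rfloor>\lfloor(v+w-1)q\rfloor$. By telescoping, every follower has $q\ell+O(1)$ neighbors in $\{1,\dots,\ell\}$, for each $\ell\le n$.

Define $\ell_L=n$ and $\ell_{i-1}=\lceil\ell_i/\lambda\rceil+\Delta$. Then $\ell_i=n\lambda^{i-L}+O(\Delta)$. So the sequence is increasing, $\ell_0=\Theta(N^{1/3})$, and

$$(1-q)\ell_{i-1}-r\ell_i=(1-q)\Delta+O(1). \tag{7}$$

Join $h_i$ to the followers $1,\dots,\ell_i$ and to its own gate. Finally, join the two gates.

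Followers have degree $qn+O(L)$, while hubs and gates contribute $o(1)$ to $\sum_i1/(d_i+1)$. This sum therefore tends to $2/q$. It remains to prove $Nt_W\to0$.

### 3.3 Growth of sharing in one half

Suppose that, in one half, the gate shares and no follower does. Suppose also that everyone in the other half uses the same strategy. We show that the first half can be converted to sharing with resistance $o(N)$, without changing the other.

First make all hubs share by copying the gate, with gap $O(L)$ each. Then flip followers $1,\dots,\ell_0$ by copying $h_1$, with gap $O(N^{1/3})$ each. The resistance so far is $O(N^{2/3})$.

In stage $i$, for $1\le i\le L$, we convert the block $I=\{\ell_{i-1}+1,\dots,\ell_i\}$. Call an ordering of $I$ *balanced* if, for every $t$, each follower has between $qt-N^{3/5}$ and $qt+N^{3/5}$ neighbors among its first $t$ elements.

By Hoeffding's inequality [18], the number of marked items in $t$ draws without replacement deviates from its mean by at least $x$ with probability at most $2e^{-2x^2/t}$. Here the mean is $qt+O(1)$. A union bound shows that at least half of the orderings are balanced.

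Follow a balanced ordering, and suppose that $t<|I|$ flips have occurred. There are $j=\ell_{i-1}+t$ sharing followers, and $x=\ell_i-j$ flips remain. Every follower earns at most $q\ell_{i-1}+t+O(L)$. By (7), $h_i$ earns

$$j-r\ell_i+O(1)=q\ell_{i-1}+t+(1-q)\Delta+O(1).$$

So each follower numbered at most $\ell_i$ adopts withholding at rate at most $N^{-2}$.

Now let $x\ge N^{2/3}$, and consider a follower numbered above $\ell_i$, if there is one. It has a non-sharing follower as a neighbor, because $n-\ell_i=\Theta(N)$. By balance, that neighbor earns $qj+O(N^{3/5})$, whereas sharing followers earn $qj-rqn+O(N^{3/5})$. By (7), the adjacent hubs earn at most

$$j+1-r\ell_{i+1}=qj-(1-q)x+O(\Delta).$$

So this follower adopts sharing at rate at most $N^{-2}$.

In the other half, only the gate can flip. Thus, for $x\ge N^{2/3}$, the prescribed flip precedes all other flips and the clock with probability at least $(1-N^{-2})/(x+L+4)$. For smaller $x$, this probability is at least $1/(2N+2)$. Summing over the balanced orderings, the stage succeeds with probability at least

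$$\frac12(1-N^{-2})^N(2N+2)^{-N^{2/3}}\prod_{x=1}^{|I|}\frac{x}{x+L+4}\ge e^{-O(N^{2/3}\ln N)}.$$

There are $O(\ln N)$ stages, so the total resistance is $o(N)$.

### 3.4 Protection and recovery

We apply Lemma 3. Starting from one sharing gate, convert its half, flip the other gate with gap $O(L)$, and convert the other half. This gives $C_0=o(N)$.

If an entire half shares, only its gate can flip. The gate's neighbor $h_L$ earns $(1-r)(n+1)$, while the other gate earns at most $L+1$. Hence we may take

$$H=\beta(1-r)N/2-o(N).$$

Now suppose that one half shares, and consider the other half. If all its followers share, they earn $(1-r)qn+O(L)$. We can then make the hubs share, followed by the gate, all with gap zero.

If some follower withholds, first make $h_L$ withhold. Its sharing neighbors earn at most $(1-r)qn+O(L)$, which bounds the gap. With $j$ sharing followers, $h_L$ now earns at least $j$. Sharing hubs earn at most $j+1-r\ell_1$, and sharing followers earn at most $j-rqn+O(L)$. So the sharing followers can be swept to withholding, with $Q=L+3$. Make the gate share by copying the other gate, with gap $O(L)$, and apply Section 3.3. This gives

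$$C_1=\beta(1-r)qN/2+o(N).$$

Lemma 3 yields

$$t_W\le\exp\bigl(-\beta(1-r)(1-q)N/2+o(N)\bigr).$$

Therefore $P\to2/q$. Letting $q$ increase to $1-r$ completes the proof of Theorem 3. ∎
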